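# On the Exact Time Scale of Minority Awareness in Imbalanced Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On imbalanced data, an optimizer first goes through a phase that favors the majority, whatever the hidden minority of amplitude $\psi$ may be. Lezane, Bachoc, Bolte and Loubes bounded the duration of this phase by $O(\psi^{-2})$ for gradient descent and by $O(\psi^{-1})$ for sign and spectral descent. Under their assumptions, we prove bounds that are never worse and that also count all later returns to this phase. For losses definable in an o-minimal structure, which include those of the usual smooth networks, both exponents are halved, without convexity or boundedness assumptions. For a fixed definable loss, the entry time of gradient descent is exactly $(\beta+o(1))/\psi$, where $\beta\in[0,1/2]$ is the growth exponent of the parameters. This law also holds with a constant step size. Sign and spectral descent need time $o(\psi^{-1/2})$. The constant $1/2$ and the new exponents are optimal, and the new rates fail for general smooth losses.

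## 1 Introduction

A training set often contains small groups that nobody has labelled, such as rare tokens or hidden subclasses. Gradient descent tends to fit these groups late (Bachoc et al., 2025), and sign-like methods can do much better on heavy-tailed language data (Kunstner et al., 2024; Benhaim et al., 2026). Lezane et al. (2026) measure this delay without knowing the groups. They use the time $t_{\rm entry}$ at which training reaches the *minority aware zone*, where some minority of amplitude $\psi$ improves at the expense of its majority.

**The known bounds.** Their main estimates are of order $\psi^{-2}$ for gradient descent and $\psi^{-1}$ for normalized methods. Their matching examples depend on $\psi$ and have an initial loss gap that vanishes with $\psi$. The behavior on a given problem under increasing imbalance is therefore left open.

**Tame losses.** A slow entry requires a long path along which the gradient stays small. Since the threshold defining the zone grows with the parameter norm, the slowest paths are folded into a small region. Losses built from finitely many algebraic operations, exponentials and logarithms allow only a limited amount of folding. This is the property we exploit.

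**Main results.** Theorem 3.1 strengthens Theorems 4.1 and 4.2 of Lezane et al. (2026) under the same assumptions. It involves a geometric constant $\Gamma$, which is finite for definable losses. Theorems 4.1–4.3 give the asymptotics for a fixed definable loss. In particular, gradient descent satisfies
$$
\lim_{\psi\to0}\psi\,t_{\rm entry}=\lim_{t\to\infty}\frac{\log(1+\|\theta(t)\|_2)}{\log t}\le\frac12 ,
$$
whatever the dimension, the data and the initialization. Corollary 4.4 compares optimizers on the same loss, and Proposition 4.5 gives lower bounds.

**Earlier work on tame dynamics.** For bounded gradient trajectories, an entry time $o(1/\psi)$ already follows from the finite length theorem of Kurdyka (1998); see Josz (2023) for discrete time. The difficulty lies with unbounded trajectories. The finiteness of $\Gamma$ is the talweg estimate of D'Acunto and Kurdyka (2021).

Comparing the loss along a trajectory with a definable function of the radius is an idea from work on the gradient conjecture (Kurdyka et al., 2000; Kurdyka and Parusiński, 2006; Grandjean, 2007). Do et al. (2026) recently proved that conjecture, including at infinity, in every o-minimal structure. They use a cell decomposition in the radius and energy variables and a bounded Lyapunov function, and our Lemma B.1 is an argument of the same kind. For Euclidean flows, the comparison of length and norm in Lemma B.3 belongs to this theory. Entry times also require the size of the gradient along the path, which we obtain in any definable norm and for discrete gradient descent.

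## 2 A model of imbalance and its learning dynamics

We use the framework of Lezane et al. (2026).

**Assumption 2.1 (standing).** The loss $L:\mathbb R^d\to\mathbb R$ is $C^2$ and $L_\star:=\inf L>-\infty$.

### 2.1 Descent methods

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and constants $c,C>0$ such that $c\|v\|\le\|v\|_2\le C\|v\|$. Put $N(\theta):=\operatorname{argmax}_{\|z\|\le1}dL(\theta)[z]$. The normalized and norm-gradient dynamics are
$$
\dot\theta\in-N(\theta),\tag{N}
$$
$$
\dot\theta\in-\|dL(\theta)\|_*\,N(\theta).\tag{G}
$$
Gradient descent is (G) for the Euclidean norm. Sign and spectral descent are (N) for the supremum and spectral norms. In these three cases we can take $c=1$.

A *trajectory* is any locally absolutely continuous solution on $[0,\infty)$ that starts at a noncritical point. We write $\Delta:=L(\theta(0))-L_\star$.

### 2.2 Minority aware zone, entry time and blind time

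Fix $D>0$ and set $w(\theta):=\|\theta\|_2+D$. An admissible minority loss is a $C^2$ function $L_0$ with $\|\nabla L_0\|_2\le\psi w$ everywhere. A point belongs to $Z_{\min}$ if, for some admissible $L_0$, every velocity allowed at that point strictly increases $L-L_0$ to first order.

At a noncritical point, let
$$
m(\theta):=\min_{v\in N(\theta)}\|v\|_2\in[c,C],\qquad g(\theta):=\frac{\|dL(\theta)\|_*}{m(\theta)}\ge\frac cC\|\nabla L(\theta)\|_2 ,
$$
and let $g=0$ at critical points. Lezane et al. (2026, Table 1) show that, for both dynamics,
$$
Z_{\min}=\{\theta:\ 0<g(\theta)<\psi w(\theta)\}.
$$

**Definition 2.1.** Along a trajectory, set
$$
t_{\rm entry}:=\inf\{t:\theta(t)\in Z_{\min}\},\qquad B:=\{t:g(\theta(t))\ge\psi w(\theta(t))\}.
$$
The *blind time* $t_{\rm blind}$ is the Lebesgue measure $|B|$. It is the total time spent at noncritical points outside $Z_{\min}$.

Since $g\to0$ near a critical point, a trajectory enters $Z_{\min}$ before it can reach one. Hence $[0,t_{\rm entry})\subset B$ and $t_{\rm entry}\le t_{\rm blind}$.

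## 3 Entry time bounds for general losses

Define
$$
h_r(u):=\inf\{g(\theta):\|\theta\|_2\le r,\ L(\theta)=u\},\qquad
\Gamma:=\sup_{r>0}\frac1r\int_{\mathbb R}\frac{du}{h_r(u)}\in(0,\infty],
$$
with $\inf\emptyset=\infty$. In the Euclidean case, a gradient trajectory has length at most $\Gamma r$ inside the ball of radius $r$.

We estimate the quantities
$$
I_1:=\int_Bm(\theta(t))\,dt\ \text{ for (N)},\qquad I_2:=\int_Bm(\theta(t))^2\,dt\ \text{ for (G)}.
$$
They satisfy $c^jt_{\rm blind}\le I_j$. By Jensen's inequality they also satisfy $\bar M^jt_{\rm entry}\le I_j$, where $\bar M$ is the average of $m$ before entry.

**Theorem 3.1 (Blind time for an arbitrary loss).** For all $\psi>0$ and every trajectory,
$$
I_1\le\frac{2\Delta/\psi}{D+\sqrt{D^2+2\Delta/(\Gamma\psi)}}\le\min\Big\{\frac{\Delta}{\psi D},\sqrt{\frac{2\Gamma\Delta}{\psi}}\Big\},\tag{1}
$$
$$
I_2\le\frac{\Gamma}{2\psi}\log\Big(1+\frac{2\Delta}{\Gamma\psi D^2}\Big)\le\frac{\Delta}{\psi^2D^2},\tag{2}
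$$
where the case $\Gamma=\infty$ is read as a limit. If also $L-L_\star\le\lambda_{\max}w^2$ everywhere and $\Delta\ge\lambda_{\max}D^2$, then
$$
I_1\le\frac{2\sqrt{\lambda_{\max}\Delta}-\lambda_{\max}D}{\psi},\qquad
I_2\le\frac{\lambda_{\max}}{\psi^2}\Big(1+\log\frac{\Delta}{\lambda_{\max}D^2}\Big).\tag{3}
$$

These estimates imply all four bounds in Theorems 4.1 and 4.2 of Lezane et al. (2026). When $\Gamma<\infty$, they improve the exponents of $\psi$.

From now on, *definable* refers to a fixed o-minimal structure on the real field (see Appendix A.2). By Wilkie (1996), this covers empirical risks of networks built from tanh, sigmoid, softplus, SiLU and softmax, with square or cross-entropy loss. The Euclidean, supremum and spectral norms are definable in every such structure.

**Proposition 3.2 (after D'Acunto and Kurdyka, 2021).** If $L$ is definable, then $\Gamma<\infty$. Moreover, $\Gamma$ is bounded over any definable family of losses.

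For a fixed architecture and sample size, $\Gamma$ is thus bounded independently of the data.

## 4 Exact entry times for tame losses

**Assumption 4.1.** The loss $L$ and the norm $\|\cdot\|$ are definable.

In the next three theorems the loss, $D$ and the trajectory are fixed, and $\psi\to0$.

**Theorem 4.1 (Norm-gradient dynamics).** Under Assumption 4.1, every trajectory of (G) has a growth exponent
$$
\beta:=\lim_{t\to\infty}\frac{\log w(\theta(t))}{\log t}\in\Big[0,\frac12\Big],
$$
and
$$
\frac{\beta}{C^2}\le\liminf_{\psi\to0}\psi\,t_{\rm entry}\le\limsup_{\psi\to0}\psi\,t_{\rm blind}\le\frac{\beta}{c^2}.
$$
For gradient descent, both $\psi\,t_{\rm entry}$ and $\psi\,t_{\rm blind}$ converge to $\beta$.

After normalization, the constant $\beta$ becomes an exponent.

**Theorem 4.2 (Normalized dynamics).** Under Assumption 4.1, every trajectory of (N) satisfies $t_{\rm blind}=o(\psi^{-1/2})$. Moreover, one of the following holds.

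1. The trajectory reaches a critical point in finite time, and $t_{\rm entry}$ is bounded uniformly in $\psi$.
2. We have $\|\theta(t)\|\sim t$, and the trajectory is a time change of a trajectory of (G). If $\beta$ is the growth exponent of the latter, then $t_{\rm entry}$ and $t_{\rm blind}$ both equal $\psi^{-\beta+o(1)}$.

For gradient descent, the continuous-time idealization can be removed.

**Theorem 4.3 (Constant step size).** Let $L$ be definable with $\Lambda$-Lipschitz gradient, and let $0<\eta<1/\Lambda$. Let $\theta_{n+1}=\theta_n-\eta\nabla L(\theta_n)$, with $\theta_0$ noncritical. Let $n_{\rm entry}$ be the first index with $\theta_n$ in the Euclidean zone $Z_{\min}$, and $n_{\rm blind}$ the number of indices with $\theta_n\notin Z_{\min}$. Then $\beta:=\lim_n\log w(\theta_n)/\log n$ exists in $[0,1/2]$, and
$$
\lim_{\psi\to0}\eta\psi\,n_{\rm entry}=\lim_{\psi\to0}\eta\psi\,n_{\rm blind}=\beta .
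$$

| Dynamics | Lezane et al. (2026) | Theorem 3.1 | Fixed definable loss, $\psi\to0$ |
|---|---|---|---|
| Gradient descent | $\dfrac{\Delta}{\psi^2D^2}$ | $\dfrac{\Gamma}{2\psi}\log\Big(1+\dfrac{2\Delta}{\Gamma\psi D^2}\Big)$ | $\dfrac{\beta+o(1)}{\psi}$, with $\beta\le\dfrac12$ |
| Sign and spectral descent | $\dfrac{\Delta}{\psi D\bar M}$ | $\dfrac1{\bar M}\sqrt{\dfrac{2\Gamma\Delta}{\psi}}$ | $o(\psi^{-1/2})$ |

*Table 1: Previous and new estimates of the entry time.*

Gradient clipping at level $\tau_{\rm clip}$ has the same path and the same zone as gradient descent. Clipping is active for a time at most $\Delta/\tau_{\rm clip}^2$, so the first row applies to it after adding this constant.

Lezane et al. (2026) point out that upper bounds cannot rank optimizers on a given problem, and they obtain a ranking for strongly convex losses. We obtain one in two nonconvex regimes.

**Corollary 4.4 (Comparison on the same loss).** Under Assumption 4.1, consider a trajectory of gradient descent and any trajectory of (N).

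1. If the first has $\beta>0$, then $t^{\rm N}_{\rm blind}=o\big((t^{\rm GD}_{\rm entry})^{1/2}\big)$. The condition $\beta>0$ holds whenever $L$ is semialgebraic and the gradient trajectory is unbounded.
2. If $L$ is coercive, then $t^{\rm N}_{\rm blind}$ stays bounded while $t^{\rm GD}_{\rm entry}\to\infty$.

**Proposition 4.5 (Optimality).** For the Euclidean norm, the following hold.

1. For all $\Delta,\psi,D>0$, the first inequalities in (1) and (2) are optimal up to a factor $2$, already for piecewise polynomial losses on $\mathbb R$.
2. Every $\beta\in[0,1/2]$ occurs for a smooth definable loss.
3. There are a single $C^\infty$ loss $L:\mathbb R^2\to[0,1]$ and an initial point such that, as $\psi\to0$,
$$
t^{\rm GD}_{\rm entry}\gtrsim\frac{\psi^{-2}}{\log^4(1/\psi)},\qquad t^{\rm N}_{\rm entry}\gtrsim\frac{\psi^{-1}}{\log^3(1/\psi)} .
$$

The last loss satisfies the quadratic growth condition of Theorem 3.1. An additional hypothesis, such as definability, is therefore necessary to lower the exponents $2$ and $1$.

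## Appendix A. Auxiliary results and comments

### A.1 General comments

Theorem 3.1 holds for every $\psi$, but $\Gamma$ may be very large in high dimension. The constant $1/2$ of Section 4 is dimension-free, but we give no uniform estimate of how small $\psi$ must be for it to apply. We do not treat Newton descent, momentum, minibatching or nonsmooth activations.

### A.2 Results on o-minimal structures

An o-minimal structure is a family of subsets of the spaces $\mathbb R^n$, called definable. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. We use the following facts (van den Dries, 1998; van den Dries and Miller, 1996).

**(O1) Stability and choice.** Infima, pointwise limits and derivatives of definable functions are definable. A definable family of nonempty sets has a definable selection.

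**(O2) Monotonicity.** Outside finitely many points, the domain of a definable function of one variable splits into finitely many open intervals on which the function is $C^2$ and monotone. The number of pieces is bounded in a definable family. In particular, one-sided limits exist in $[-\infty,\infty]$.

**(O3) Planar cell decomposition.** Take finitely many definable subsets of $\mathbb R^2$ and definable functions on them. The first axis can be cut at finitely many points so that the following holds above each remaining interval. Finitely many ordered, continuous, definable graphs cut the strip into open bands. Each graph or band is contained in, or disjoint from, each given set. Each given function is $C^2$ on the bands in its domain. After a refinement, finitely many prescribed definable expressions in the derivatives have constant sign on each such band.

### A.3 A length inequality

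Let $x$ be a locally absolutely continuous curve along which $u:=L\circ x$ is nonincreasing. A monotone change of variables gives
$$
\int_{\{\|x\|_2\le r,\ g(x)>0\}}\frac{-u'}{g(x)}\le\int_{\mathbb R}\frac{dv}{h_r(v)}\le\Gamma r.\tag{4}
$$
The function $h_r$ is Lebesgue measurable. Indeed, $m$ is lower semicontinuous, so $g$ is Borel and the strict sublevel sets of $h_r$ are analytic. The change of variables is applied to a Borel majorant of $1/h_r$ that equals it almost everywhere.

## Appendix B. Proofs of Sections 3 and 4 and lower bounds

### B.1 Proofs of Section 3

**Proof of Theorem 3.1.** Let $u=L\circ\theta$. We have $-\dot u=mg$ for (N) and $-\dot u=m^2g^2$ for (G). In both cases $I_j=\int_B(-\dot u)/g^j\,dt$.

Let $\nu$ be the measure on $B$ with density $-\dot u/g$, and let $S:=\nu(B)$. Since $g\ge\psi w$ on $B$,
$$
\psi\int w\,d\nu\le\Delta,\qquad I_1=S\ \text{ for (N)},\qquad I_2\le\frac1\psi\int\frac{d\nu}{w}\ \text{ for (G)}.\tag{5}
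$$
As $w\ge D$, this shows that $S$ is finite and settles the case $\Gamma=\infty$.

Assume $\Gamma<\infty$. Let $W(s):=\inf\{a:\nu(w\le a)\ge s\}$, for $0<s<S$, be the nondecreasing rearrangement of $w$ under $\nu$. By (4),
$$
s\le\nu\big(w\le W(s)\big)\le\Gamma\,(W(s)-D),
$$
so $W(s)\ge D+s/\Gamma$. The first inequality in (5) then gives $S\le S_*$, where $S_*>0$ solves
$$
DS_*+\frac{S_*^2}{2\Gamma}=\frac\Delta\psi .
$$
This root is the middle term of (1). For (G), we get
$$
I_2\le\frac1\psi\int_0^{S_*}\frac{ds}{D+s/\Gamma}=\frac\Gamma\psi\log\Big(1+\frac{S_*}{\Gamma D}\Big).
$$
Since $(1+S_*/(\Gamma D))^2=1+2\Delta/(\Gamma\psi D^2)$, this is (2). The argument also applies on any interval $[t_0,\infty)$, with $\Delta$ replaced by $u(t_0)-\lim u$.

Under quadratic growth, $g\ge\psi\max\{D,\sqrt{(u-L_\star)/\lambda_{\max}}\}$ on $B$. Therefore
$$
I_j\le\psi^{-j}\int_0^\Delta\max\big\{D,\sqrt{v/\lambda_{\max}}\big\}^{-j}\,dv,
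$$
and evaluating the integral gives (3). ∎

**Proof of Proposition 3.2.** Choose definably a minimizer $\gamma(r,u)$ of $\|\nabla L\|_2$ on the compact set $\{\|\theta\|_2\le r,\ L=u\}$, whenever this set is nonempty. By (O2), up to finitely many points, the domain of $\gamma(r,\cdot)$ consists of at most $J$ intervals on which all its coordinates are $C^1$ and monotone. The number $J$ depends neither on $r$ nor on the parameter of a definable family.

Differentiating $L(\gamma)=u$ gives $1\le\|\nabla L(\gamma)\|_2\|\partial_u\gamma\|_1$, hence $1/h_r\le(C/c)\|\partial_u\gamma\|_1$. Each coordinate varies by at most $2r$ on each interval. Thus $\Gamma\le2dJC/c$. ∎

### B.2 Paths of infinite length

Assumption 4.1 is in force in B.2–B.5. An *escaping path* is a curve $x:[0,\infty)\to\mathbb R^d$ that is $1$-Lipschitz for $\|\cdot\|$, avoids critical points, and satisfies
$$
-u'\ge\alpha\|dL(x)\|_*\quad\text{a.e.},\qquad u:=L\circ x,
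$$
for some $\alpha>0$. Given such a path, we subtract a constant from $L$ so that $u(s)\downarrow0$.

A *profile* is a definable $C^2$ function $R:(0,u_0)\to(0,\infty)$ with $u_0\le u(0)$, $R'<0$ and $R(0+)=\infty$. On $\{0<L<u_0\}$, a profile defines
$$
y(\xi):=\frac{\|\xi\|}{R(L(\xi))},\qquad k(\xi):=|R'(L(\xi))|\,\|dL(\xi)\|_* .
$$
Put $b:=-(R^{-1})'$, so that
$$
\|dL(\xi)\|_*=k(\xi)\,b\big(R(L(\xi))\big).\tag{6}
$$
The function $b$ is positive, definable and integrable at infinity. By (O2), both $rb(r)$ and $b(r)$ eventually decrease to $0$, and $b'(r)\to0$.

**Lemma B.1 (Existence of a profile).** An escaping path satisfies $\|x(s)\|\to\infty$. For some profile, $1$ is a cluster value of $y(x(s))$ as $s\to\infty$.

*Proof.* The integrand in (4) is at least $\alpha c$, so $x$ spends finite time in every ball. Since $x$ is Lipschitz, $r(s):=\|x(s)\|\to\infty$.

Let $\mathcal D$ be the set of pairs $(u,r)\in(0,\infty)^2$ for which the compact set $\{\|\xi\|=r,\ L(\xi)=u\}$ is nonempty. Choose definably a unit vector $\omega(u,r)$ such that $r\omega(u,r)$ minimizes $\|dL\|_*$ on that set. Fix $\kappa$ with $\|\cdot\|\le\kappa\|\cdot\|_1$, and put $\varepsilon:=\alpha/(2d\kappa)$.

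Apply (O3) to $\mathcal D$, $\{r>0\}$ and $\omega$, requiring constant signs for all $\partial_u\omega_i$ and all $r\partial_r\omega_i\pm\varepsilon$. Let $R_1,\dots,R_J$ be the positive graphs above a small interval $(0,u_0)$.

Suppose that $|\log(r(s)/R_j(u(s)))|\to\infty$ for every $j$. By continuity, $(u(s),r(s))$ eventually stays in a single band $\Omega\subset\mathcal D$. This band contains segments $\{u\}\times[r,\mu r]$ with $\mu$ arbitrarily large. Since $\omega_i$ is bounded, neither $r\partial_r\omega_i>\varepsilon$ nor $r\partial_r\omega_i<-\varepsilon$ can hold throughout $\Omega$. Hence $|r\partial_r\omega_i|\le\varepsilon$ on $\Omega$.

Differentiating $L(r\omega)=u$ in $u$ and using the minimality of $r\omega$, we get at $(u(s),r(s))$
$$
1=r\,dL(r\omega)[\partial_u\omega]\le\kappa r\,\|dL(x(s))\|_*\,\|\partial_u\omega\|_1 .
$$
Let $\sigma_i$ be the sign of $\partial_u\omega_i$ on $\Omega$, and let $\Phi:=\sum_i\sigma_i\omega_i$. For almost every large $s$,
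$$
\frac{d}{ds}\Phi(u(s),r(s))=u'\|\partial_u\omega\|_1+r'\partial_r\Phi\le-\frac{\alpha}{\kappa r}+\frac{d\varepsilon}{r}\le-\frac{\alpha}{2\kappa(r(0)+s)} .
$$
The right side is not integrable, whereas $\Phi$ is bounded. This is a contradiction.

Some ratio $r(s)/R_j(u(s))$ therefore has a cluster value $\ell\in(0,\infty)$. Since $r(s)\to\infty$, (O2) shows that $R:=\ell R_j$ is a profile once $u_0$ is small enough. ∎

**Lemma B.2 (Slopes near a profile).** Fix a profile. Let $\Sigma\subset(0,\infty)\times[0,\infty)$ consist of the pairs that are limits of $(y(\xi_n),k(\xi_n))$ for some sequence with $L(\xi_n)\to0^+$.

1. Every $(a,a^*)\in\Sigma$ satisfies $aa^*\ge1$.
2. The set $Y:=\{a>0:(a,1/a)\in\Sigma\}$ contains no open interval.

*Proof.* (1) The function
$$
\delta(u):=\inf\{|y(\xi)-a|+|k(\xi)-a^*|:L(\xi)=u\}
$$
is definable and has lower limit $0$ at $0^+$, so it tends to $0$. Choose definably $\gamma(u)$ with $L(\gamma(u))=u$ and error at most $\delta(u)+u$. Set
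$$
z(u):=\gamma(u)/R(u),\qquad q(u):=R'(u)\,dL(\gamma(u)).
$$
These maps are definable and bounded near $0$. They have limits $z_0$ and $q_0$, with $\|z_0\|=a$ and $\|q_0\|_*=a^*$.

Each coordinate of $z'R/R'$ is definable and so has a limit. It is the derivative of a bounded function with respect to $\log R\to\infty$, so this limit is $0$. Differentiating $L(Rz)=u$ gives $q[z+z'R/R']=1$. Hence $q_0[z_0]=1$, and $aa^*\ge1$.

(2) Suppose that $Y$ contains an open interval $I$. Carry out the construction above definably in $a\in I$, with $a^*=1/a$. It gives maps $z(a,u)$ and $q(a,u)$ whose limits satisfy
$$
\|z_0(a)\|=a,\qquad\|q_0(a)\|_*=1/a,\qquad q_0(a)[z_0(a)]=1 .
$$
By (O3), there is a smaller box $I'\times(0,u_1)$ on which $z$ is $C^2$ and each $\partial_a^2z_i$ has constant sign. Each $z_i(\cdot,u)$ is then convex for all $u$, or concave for all $u$.

It follows that $z_0$ is differentiable outside a countable subset of $I'$. At a point $a$ of differentiability, comparison with difference quotients gives $\partial_az(a,u)\to z_0'(a)$. Differentiating $L(R(u)z(a,u))=u$ in $a$ gives $q[\partial_az]=0$, so $q_0(a)[z_0'(a)]=0$.

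On the other hand, $a'\mapsto a'/a-q_0(a)[z_0(a')]$ is nonnegative and vanishes at $a$. Its derivative at $a$ is therefore zero, which gives $q_0(a)[z_0'(a)]=1/a$. This is a contradiction. ∎

Given a profile and a map $x$, write $\varrho(s):=R(L(x(s)))$ and $K(s):=k(x(s))$, for $s$ beyond some $s_0$. The asymptotic laws will follow from the property
$$
\|x(s)\|\sim\varrho(s)\sim s,\qquad\liminf_{s\to\infty}K(s)\ge1,\qquad\int_{s_0}^s|K-1|=o(s).\tag{7}
$$

**Lemma B.3 (Flows).** A trajectory $x$ of (N) that meets no critical point satisfies (7) for some profile.

*Proof.* The path is escaping with $\alpha=1$. Take the profile of Lemma B.1. Then $K$ is continuous, $\varrho'=K$, and almost everywhere
$$
\frac{d}{ds}y(x(s))\le\frac{1-y(x(s))K(s)}{\varrho(s)} .
$$
Suppose that $y(x(s))$ has no limit in $[0,\infty]$, and let $a$ lie strictly between its lower and upper limits. There are arbitrarily large $s$ such that $y(x(s))=a$ and $y\circ x>a$ immediately after $s$. At these points $aK(s)\le1$. By Lemma B.2(1), $K\to1/a$ along them, so $a\in Y$. This holds for a whole interval of values $a$, contradicting Lemma B.2(2).

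The limit therefore exists and equals the cluster value $1$. Lemma B.2(1) gives $\liminf K\ge1$, hence $\varrho(s)\ge(1-o(1))s$. Also $\varrho(s)\sim\|x(s)\|\le\|x(0)\|+s$. Thus $\varrho(s)\sim s$, which means that $\int_{s_0}^s(K-1)=o(s)$. Since the negative part of $K-1$ tends to $0$, (7) follows. ∎

### B.3 Gradient descent with a constant step

In the setting of Theorem 4.3, let $\ell_n:=\eta\|\nabla L(\theta_n)\|_2$ and $s_n:=\sum_{i<n}\ell_i$. We have $\ell_{n+1}\ge(1-\eta\Lambda)\ell_n>0$, so no iterate is critical. The descent lemma gives $\ell_n\to0$.

**Lemma B.4 (Iterates).** If $s_n\to\infty$, the step function $x(s):=\theta_n$ for $s\in[s_n,s_{n+1})$ satisfies (7) for some profile.

*Proof.* Let $\hat x$ be the polygon through the iterates, parametrized by arc length. On its $n$-th segment,
$$
\|\nabla L(\hat x)-\nabla L(\theta_n)\|_2\le\eta\Lambda\|\nabla L(\theta_n)\|_2 .
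$$
So $\hat x$ is escaping with $\alpha=(1-\eta\Lambda)/2$. Take its profile from Lemma B.1, and write
$$
u_n=L(\theta_n),\quad\varrho_n=R(u_n),\quad y_n=y(\theta_n),\quad K_n=k(\theta_n),\quad b_n=b(\varrho_n).
$$
Since $\ell_n\to0$ and $\|\theta_n\|_2\to\infty$, we have, uniformly in $\xi$,
$$
\|\xi-\theta_{n+1}\|_2\le\ell_n,\quad u_{n+1}\le L(\xi)\le u_n
\quad\Longrightarrow\quad(1-o(1))\,y_{n+1}\le y(\xi)\le(1+o(1))\,y_n.\tag{8}
$$

*An energy identity.* We use De Giorgi's variational interpolation (Ambrosio et al., 2008, Chapter 3), backwards in time. For $0<\tau\le\eta$, the function $L(\xi)-\|\xi-\theta_{n+1}\|_2^2/(2\tau)$ is strongly concave. Let $H(\tau)$ be its maximum and $\xi(\tau)$ its maximizer. Then $\xi(\tau)-\theta_{n+1}=\tau\nabla L(\xi(\tau))$. Hence $\xi(\cdot)$ is $C^1$, $\xi(\eta)=\theta_n$, and
$$
H(0+)=u_{n+1},\qquad H(\eta)=u_n-\tfrac\eta2\|\nabla L(\theta_n)\|_2^2,\qquad H'(\tau)=\tfrac12\|\nabla L(\xi(\tau))\|_2^2 .
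$$
By the mean value theorem, some $\xi_n=\xi(\tau)$ with $\tau<\eta$ satisfies
$$
u_n-u_{n+1}=\tfrac\eta2\big(\|\nabla L(\theta_n)\|_2^2+\|\nabla L(\xi_n)\|_2^2\big).\tag{9}
$$
Adding the optimality inequalities at $\tau$ and $\eta$ gives $\|\xi_n-\theta_{n+1}\|_2\le\ell_n$. Optimality at $\eta$ then gives $L(\xi_n)\le u_n$, and $L(\xi_n)\ge H(\tau)\ge u_{n+1}$. So (8) applies to $\xi_n$.

Let $\delta_n:=\sup_{r\ge\varrho_n}|b'(r)|\to0$, and let $0\le v\le k(\xi_n)$. For large $n$, the function $b$ decreases on $[\varrho_n,\infty)$. Together with (6), this gives
$$
u_n-u_{n+1}\le b_n(\varrho_{n+1}-\varrho_n),\qquad
\|\nabla L(\xi_n)\|_2^2\ge v^2b_{n+1}^2\ge v^2\big(b_n^2-2\delta_nb_n(\varrho_{n+1}-\varrho_n)\big).
$$
Insert these bounds in (9) and divide by $b_n\ell_n=\eta K_nb_n^2$:
$$
(1+\eta v^2\delta_n)\,\frac{\varrho_{n+1}-\varrho_n}{\ell_n}\ge\frac12\Big(K_n+\frac{v^2}{K_n}\Big)\ge v.\tag{10}
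$$

*Convergence of $y_n$.* Suppose that $\liminf y_n<a<\limsup y_n$. Then $y_n\le a<y_{n+1}$ for infinitely many $n$. Along these indices, $y(\xi_n)\to a$ by (8), and $\varrho_{n+1}-\varrho_n<\ell_n/a$. Applying (10) with any fixed $v>1/a$ shows that $\limsup k(\xi_n)\le1/a$ along them. By Lemma B.2(1), $a\in Y$. As before, this contradicts Lemma B.2(2).

Thus $y_n$ converges in $[0,\infty]$. By (8), $y(\hat x(s))$ and $y(\xi_n)$ have the same limit, which must be $1$. Lemma B.2(1) gives $\liminf K_n\ge1$ and $\liminf k(\xi_n)\ge1$.

*Conclusion.* Taking $v=\min\{1,k(\xi_n)\}$ in (10), we obtain
$$
\varrho_{n+1}-\varrho_n\ge(1-o(1))\,\ell_n\Big(1+\frac{(K_n-1)^2}{2K_n}\Big).
$$
Sum this inequality from a fixed large index, and use $\varrho_n\sim\|\theta_n\|_2\le\|\theta_0\|_2+s_n$. We get $\varrho_n\sim s_n$ and $\sum_{i<n}\ell_i(K_i-1)^2/K_i=o(s_n)$. Since $K\le2+(K-1)^2/K$, also $\sum_{i<n}\ell_iK_i=O(s_n)$. The Cauchy–Schwarz inequality gives $\sum_{i<n}\ell_i|K_i-1|=o(s_n)$. As $s_{n+1}\sim s_n$, (7) follows. ∎

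### B.4 From length to time

Let $x$ be the map of Lemma B.3 or Lemma B.4. Set
$$
p(s):=\|dL(x(s))\|_*,\qquad T(s):=\int_0^s\frac1p,\qquad E_\psi:=\{s:g(x(s))\ge\psi w(x(s))\},
$$
and let $s_\psi:=\inf([0,\infty)\setminus E_\psi)$.

**Lemma B.5.** We have $T(s)\to\infty$, and there is $\beta\in[0,1/2]$ such that:

1. $\log s/\log T(s)\to\beta$ as $s\to\infty$;
2. $\liminf\psi\,T(s_\psi)\ge\beta/C^2$ and $\limsup\psi\int_{E_\psi}1/p\le\beta/c^2$ as $\psi\to0$;
3. both $s_\psi$ and $|E_\psi|$ equal $\psi^{-\beta+o(1)}$.

*Proof.* Let $\phi(r):=r/b(r)$. Since $\phi(r)/r^2$ is eventually increasing, the definable function $r\phi'(r)/\phi(r)$ has a limit in $[2,\infty]$. Call this limit $1/\beta$.

Put $F:=\phi\circ\varrho$, so that $1/p=F/(K\varrho)$ by (6). Choose $\bar s$ such that, on $[\bar s,\infty)$, we have $K\ge1/2$ and the functions $F$, $F/\varrho$ and $F/\varrho^2$ are nondecreasing. Integrating $\phi'/\phi$ and using $\varrho(s)\sim s$ gives
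$$
\frac{\log F(s)}{\log s}\to\frac1\beta,\qquad\frac{F(\mu s)}{F(s)}\to\mu^{1/\beta}\quad(0<\mu<1),\tag{11}
$$
with the convention $\mu^\infty=0$.

*The clock.* We have
$$
\frac{T(s)}{F(s)}=o(1)+\int_{\bar s/s}^1\frac{F(\mu s)}{F(s)}\,\frac{s}{\varrho(\mu s)}\,\frac{d\mu}{K(\mu s)} .
$$
The integrand is at most $2s/\varrho(s)$, which is bounded. By (7) and (11), it converges in measure to $\mu^{1/\beta-1}$. Hence
$$
T(s)/F(s)\to\beta.\tag{12}
$$
In particular $T(s)\le F(s)$ for large $s$. Using $1/K\ge2-K$, we also have
$$
T(2s)\ge\frac{F(s)}{\varrho(s)}\int_s^{2s}(2-K)=(1-o(1))F(s).
$$
With (11), this proves that $T\to\infty$ and gives (1).

For large $A$, let $P(A):=\sup\{s\ge\bar s:F(s)\le A\}$. Then $F\le A$ to the left of $P(A)$ and $F>A$ to its right. Approaching $P(A)$ from both sides in (11) and (12), and using the continuity of $T$, we get as $A\to\infty$
$$
P(A)\to\infty,\qquad P(A)=A^{\beta+o(1)},\qquad T(P(A))=(\beta+o(1))A.\tag{13}
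$$

Fix $\varepsilon\in(0,1)$. By (7), there is $s_\varepsilon\ge\bar s$ beyond which
$$
K\ge1-\varepsilon,\qquad(1-\varepsilon)c^2\le\frac{m(x)\,w(x)}{\varrho}\le(1+\varepsilon)C^2 .
$$
For such $s$, membership in $E_\psi$ is equivalent to $K\ge\psi F\,m(x)w(x)/\varrho$.

*Lower bounds.* Let $A_-:=\dfrac{1-\varepsilon}{(1+\varepsilon)C^2\psi}$. Then $[s_\varepsilon,P(A_-))\subset E_\psi$. On $[0,s_\varepsilon]$, the ratio $g/w$ is bounded below by a positive constant, so this interval also lies in $E_\psi$ for small $\psi$. Hence
$$
s_\psi\ge P(A_-).\tag{14}
$$

*Upper bounds.* Let $A_+:=\dfrac{1+\varepsilon}{(1-\varepsilon)c^2\psi}$, $P:=P(A_+)$ and $E':=E_\psi\cap(P,\infty)$. On $E'$ we have $K\ge(1+\varepsilon)F/A_+$.

Since $F/\varrho^2$ is nondecreasing and $\varrho(s)\sim s$, for small $\psi$ and all $s>P$ we have
$$
F(s)/A_+\ge\max\{1,\tfrac12(s/P)^2\}.
$$
Therefore $K-1\ge\frac\varepsilon2(s/P)^2$ on $E'$. Summing the last estimate of (7) over the intervals $[2^jP,2^{j+1}P]$ gives
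$$
|E'|\le\frac{2P^2}{\varepsilon}\int_P^\infty\frac{|K-1|}{s^2}\,ds=o(P).
$$
On $E'$ we also have $1/p\le A_+/\varrho\le2A_+/P$. Consequently,
$$
s_\psi\le|E_\psi|\le(1+o(1))P,\qquad\int_{E_\psi}\frac1p\le T(P)+o(A_+).\tag{15}
$$
Combining (13)–(15) and letting $\varepsilon\to0$ proves (2) and (3). ∎

### B.5 Proofs of Theorems 4.1–4.3 and Corollary 4.4

**Proof of Theorem 4.1.** On bounded time intervals, $\|\frac{d}{dt}\nabla L(\theta)\|_2$ is at most a constant times $\|\nabla L(\theta)\|_2$. By Gronwall's lemma, the trajectory meets no critical point, as already observed by Lezane et al. (2026).

Hence $s(t):=\int_0^t\|dL(\theta)\|_*$ is a $C^1$ diffeomorphism onto some interval $[0,S)$. The curve defined by $x(s(t))=\theta(t)$ solves (N). With the notation of B.4, the inverse of $s(\cdot)$ is $T$, and
$$
t_{\rm entry}=T(s_\psi),\qquad t_{\rm blind}=\int_{E_\psi}\frac1p .
$$
If $S=\infty$, then $w(x(s))$ is comparable to $s$ by Lemma B.3, and Lemma B.5 gives the result.

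If $S<\infty$, the trajectory is bounded and $\beta=0$. The function $(\psi/p)\mathbf 1_{E_\psi}$ is at most $1/(cD)$ on $[0,S)$ and tends to $0$ pointwise. By dominated convergence, $\psi\,t_{\rm blind}\to0$. ∎

**Proof of Theorem 4.2.** Let $u=L\circ\theta$. Applying (1) on $[t_0,\infty)$ gives
$$
t_{\rm blind}\le t_0+c^{-1}\sqrt{2\Gamma\,(u(t_0)-\lim u)/\psi},
$$
where $\Gamma<\infty$ by Proposition 3.2. Multiply by $\sqrt\psi$, let $\psi\to0$, and then let $t_0\to\infty$. This proves the first claim.

If a critical point is reached at time $S$, then $t_{\rm entry}\le S$ for every $\psi$. Otherwise, Lemmas B.3 and B.5 apply to $x=\theta$. The curve $x\circ T^{-1}$ is then a trajectory of (G) with growth exponent $\beta$, while $t_{\rm entry}=s_\psi$ and $t_{\rm blind}=|E_\psi|$. ∎

**Proof of Theorem 4.3.** For the step function $x$ of B.3,
$$
T(s_n)=\eta n,\qquad T(s_\psi)=\eta\,n_{\rm entry},\qquad\int_{E_\psi}\frac1p=\eta\,n_{\rm blind}.
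$$
If $s_n\to\infty$, apply Lemmas B.4 and B.5 with $c=C=1$. Otherwise $\beta=0$, and the dominated convergence argument from the proof of Theorem 4.1 applies unchanged. ∎

**Proof of Corollary 4.4.** (1) Combine $t^{\rm GD}_{\rm entry}\sim\beta/\psi$ with Theorem 4.2. If $L$ is semialgebraic and the gradient trajectory is unbounded, carry out B.2–B.4 in the semialgebraic structure. Then $b(r)$ is asymptotic to a positive multiple of a power $r^{-1-a}$, and $a>0$ because $b$ is integrable. Hence $\beta=1/(2+a)>0$.

(2) The trajectory of (N) stays in some ball $\{\|\theta\|_2\le r\}$, so (4) gives $t^{\rm N}_{\rm blind}\le\Gamma r/c$. Along gradient descent, $g/w$ is bounded below by a positive constant on every bounded time interval. Hence $t^{\rm GD}_{\rm entry}\to\infty$. ∎

### B.6 Lower bounds

**Proof of Proposition 4.5.** (1) Given $\delta\in(0,\Delta)$, let $X>0$ solve $\psi(DX+X^2/2)=\Delta-\delta$. Take a nonincreasing, piecewise polynomial $C^2$ loss on $\mathbb R$ with $L'(\theta)=-\psi(\theta+D)$ on $[0,X]$ and $L(X)-L_\star=\delta$. Start at $0$.

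The interval $[0,X]$ lies outside $Z_{\min}$. So $t_{\rm entry}\ge X$ for (N), and $t_{\rm entry}\ge\psi^{-1}\log(1+X/D)$ for (G). These are the first bounds of (1) and (2), evaluated at $\Gamma=1$ and gap $\Delta-\delta$.

For a monotone loss on $\mathbb R$, Sard's theorem and a change of variables give $\Gamma\le2$. Both bounds increase with $\Gamma$, and doubling $\Gamma$ at most doubles them. Let $\delta\to0$.

(2) Take $d=1$ and $\theta(0)=1$.

- The loss $\theta^2$ gives $\beta=0$.
- For $L=(1+\theta^2)^{-a/2}$ with $a>0$, we have $\dot\theta\sim a\theta^{-1-a}$, so $\beta=1/(2+a)$.
- For $L=1/\log(2+\theta^2)$, we have $\dot\theta\sim1/(2\theta\log^2\theta)$. Hence $t\sim\theta^2\log^2\theta$ and $\beta=1/2$.

(3) Let $\gamma:\mathbb R\to\mathbb R^2$ parametrize the graph of $v\mapsto\sin(e^v)$ by arc length, with $v$ increasing. This graph is a closed embedded smooth submanifold. Its length over $[0,v]$ is at least $\frac2\pi e^v-O(1)$. Hence there is a constant $A$ with $w(\gamma(s))\le A\log s$ for $s\ge3$.

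Take a tubular neighborhood of the graph, and let $\sigma$ be the arc length coordinate of the normal projection. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, supported in this neighborhood, and equal to $1$ near the graph. Let $f:\mathbb R\to[0,1]$ be smooth with $f(s)=1/\log s$ for $s\ge3$. Set $L:=\chi\cdot(f\circ\sigma)$, extended by zero.

Then $\nabla L(\gamma(s))=f'(s)\gamma'(s)$. Starting from $\gamma(3)$, both dynamics follow the graph, with gradient norm $1/(s\log^2s)$. They stay outside $Z_{\min}$ as long as $A\psi s\log^3s\le1$, that is, up to a value $s^*$ of order $\psi^{-1}\log^{-3}(1/\psi)$.

The normalized flow takes time $s^*-3$ to get there. Gradient descent takes time $\int_3^{s^*}s\log^2s\,ds$, which is of order $\psi^{-2}\log^{-4}(1/\psi)$. ∎

## References

- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
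- F. Bachoc, J. Bolte, R. Boustany and J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. NeurIPS, 2025. arXiv:2505.13122.
- A. Benhaim, F. Bach and F. Kunstner. The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.
- D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127, 2021.
- T. Do, A. Jentzen and B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations* 233, 2007.
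- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 2023. arXiv:2303.03534.
- F. Kunstner, R. Yadav, A. Milligan, M. Schmidt and A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. NeurIPS, 2024.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
- K. Kurdyka, T. Mostowski and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
- K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.
- C. Lezane, F. Bachoc, J. Bolte and J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421, 2026.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
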